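Claude

*Autonomous unpublished manuscript*

UDC 519.85

# The cost of pricing a multi-route network without a center

**Abstract.** We study how many rounds of price adjustment are needed to find near-optimal prices in a network with $m$ links, whose users have concave utilities and may use several routes. The links are divided among operators, none of which runs more than three quarters of them. An operator sees only the loads of its own links, and the operators exchange $B\ge0$ bits per round in total. Let $\varepsilon$ be the relative accuracy, at most a sufficiently small inverse power of $m$, and let $L=\ln(1/\varepsilon)$. A center that sees all loads needs $O(mL)$ rounds. We prove that $\Omega\big(m^2L/(B+\ln m)\big)$ rounds are necessary in each of three settings: for deterministic mechanisms, for randomized mechanisms when $L\ge m$, and for randomized mechanisms when users respond only $\varepsilon^{3/2}$-accurately. For two operators and $1\le B\le m$, we attain the two randomized bounds up to powers of $\ln m$ and $\ln L$. With exact responses we do so for $B=0$ as well. Thus, at high accuracy and up to these factors, two operators who cannot communicate need $m$ times more rounds than a center, and their complexity is that of the ellipsoid method.

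**Keywords:** resource allocation, network utility maximization, decentralized pricing, lower complexity bounds, ellipsoid method, center of gravity method.

## 1. Introduction

### 1.1. Motivation

Prices are used to allocate resources because they can be adjusted locally: a link compares its load with its capacity and needs to know nothing about the rest of the network [2, 3]. Vorontsova, Gasnikov, Dvurechensky, Ivanova and Pasechnyuk [1] analyze several adjustment methods. Their gradient-type methods are local, but for general concave utilities the number of rounds grows as a power of $1/\varepsilon$. Their ellipsoid method takes $O(m^2L)$ rounds, and they point out that it relies on a center to which all links report. With such a center, the center of gravity method takes $O(mL)$ rounds, which is optimal [4]. Cutting plane methods of this kind compute market equilibria from aggregate demand in [5].

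We ask how much the center is worth. Is its advantage a feature of the known algorithms, or is every mechanism without a center slower? The difficulty is that local mechanisms may use their whole history and may signal to each other through prices. We allow both, and show that the loss is still a factor of about $m$.

The information needed by price mechanisms given by differential or difference equations was studied in [6]. Local rules whose rates depend on properties of demand, such as elasticity, are given in [7, 8]. Communication in convex optimization has been studied since [9], where two processors each know one summand of the objective and $\Omega(mL)$ bits are shown to be necessary. Quadratic bounds are known for exact solution of linear systems, in terms of the bit length of the data [10], and for one-way communication [11]. The bounds of [12] concern a restricted family of algorithms and depend on the condition number. Oracles that return one bit of first-order information are treated in [13, 14]. We know of no earlier lower bound above $\Omega(mL)$ for arbitrary mechanisms in which every link observes its exact load.

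The closest technique comes from lower bounds for optimization with limited memory [15–17], where a hard function is hidden behind a random linear constraint. We borrow this idea. Here memory is unlimited, and the constraint instead forces information to cross the boundary between operators. We also use the resisting oracle of [4] and the Gaussian conditioning argument of [18]. The upper bounds use fingerprints to locate the leading digits of a sum [19], accuracy certificates [20], and signalling through the controlled system [21].

### 1.2. Contents

Section 2 defines the problem and the mechanisms. Section 3 proves the lower bounds, which hold for every $B\ge0$ and, in particular, when each link is a separate operator. Section 4 gives a method for $B\ge1$. Section 5 gives a method for two operators and $B=0$. The results are summarized below, where $\widetilde O$ hides powers of $\ln m$ and $\ln L$.

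| Mechanism and responses | Lower bound | Upper bound |
|---|---|---|
| deterministic, exact | $\dfrac{m^2L}{B+\ln m}$ | $O(mL+m^2L^2/B)$ for $B\ge1$ |
| randomized, exact | $\dfrac{mL\min\{m,L\}}{B+\ln m}$ | $\widetilde O(mL+m^2L/(B+1))$ for two operators, $B\ge0$ |
| randomized, $\varepsilon^{3/2}$-accurate | $\dfrac{m^2L}{B+\ln m}$ | $\widetilde O(mL+m^2L/B)$ for two operators, $B\ge1$ |

The hard problems contain a user whose utility couples several routes. The lower bounds therefore do not apply to the subclass with one route per user considered in [1], although the upper bounds do. The lemmas are proved in the Appendix.

## 2. Problem statement

A network has $m$ links with capacities $b>0$, and $n$ users. User $i$ has $n_i$ routes, described by a matrix $C_i\in\{0,1\}^{m\times n_i}$. It chooses a vector of rates $x_i$ from a compact convex set $X_i\subset\mathbb R^{n_i}_+$ containing $0$, and has a continuous concave utility $u_i(x_i)$. The allocation problem is
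$$\max_{x\in X}\Big\{U(x)=\sum_i u_i(x_i)\ :\ Cx=\sum_iC_ix_i\le b\Big\},\qquad X=\prod_iX_i .$$
Its dual function is
$$\varphi(\lambda)=\max_{x\in X}\{U(x)+\langle\lambda,b-Cx\rangle\}.\tag{1}$$
We consider all problems in which $\|b-Cx\|_\infty\le M$ on $X$, and in which the minimum $\varphi^*$ of $\varphi$ over $\mathbb R^m_+$ is attained in $\Lambda=[0,2R]^m$. Prices $\lambda$ are *$\varepsilon$-optimal* if $\varphi(\lambda)-\varphi^*\le\varepsilon MR$.

Throughout, $m\ge m_0$ and $\varepsilon\le m^{-C_0}$, where $m_0$ and $C_0$ are sufficiently large absolute constants. Inequalities that follow from this assumption are used without comment.

### 2.1. Price mechanisms

The links are divided among $s$ operators, none of which runs more than $3m/4$ links. A round has three steps.

1. Each operator posts prices in $[0,2R]$ for its links.
2. The users respond with rates $x$. Each operator observes the exact numbers $b_j-(Cx)_j$ for its own links.
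3. A total of $B$ bits is written on a common board. The writer of each bit is determined by the earlier contents of the board.

The operators know $m,M,R,\varepsilon$, the division of the links and the round number. They know nothing about the users. Their memory and computing power are unlimited. The lower bounds allow a shared random seed, while our methods use only private randomness.

Responses are *exact* if $x$ attains the maximum in (1), with ties broken by a fixed rule depending only on $\lambda$. They are *$\delta$-accurate* if $x$ attains the maximum to within $\delta MR$. Such responses are otherwise arbitrary and may depend on the history.

A mechanism *succeeds* if the prices of its last round are $\varepsilon$-optimal. A primal-dual method that ends with an accuracy certificate [20], with weights known to the operators, succeeds in one more round by averaging its prices.

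### 2.2. Reduction to a convex function on a cube

Put $y=\lambda/R-\mathbf 1\in Q=[-1,1]^m$ and $f(y)=\varphi(\lambda)/(MR)$. The function $f$ is convex and $1$-Lipschitz in the $\ell_1$ norm, and the goal is $f(y)-f^*\le\varepsilon$. For a $\delta$-accurate response, the observed vector $g=(b-Cx)/M\in[-1,1]^m$ is a $\delta$-subgradient:
$$f(y')\ge f(y)+\langle g,y'-y\rangle-\delta\qquad\text{for all }y'\in Q.\tag{2}$$
The converse also holds.

**Proposition 1.** *Let $f$ be a convex function on $Q$ that has a subgradient in $[-1,1]^m$ at every point. Then $f$ arises as above from a problem with one user and a nondecreasing concave utility. Every $g\in[-1,1]^m$ satisfying (2) comes from a $\delta$-accurate response.*

**Proof.** Take $M=R=1$, which is only a choice of units, and put $\phi(\lambda)=f(\lambda-\mathbf 1)$. Let $b=\mathbf 1$, $C=I$, $X=[0,2]^m$ and
$$u(x)=\min_{\mu\in\Lambda}\{\phi(\mu)-\langle\mu,b-x\rangle\}.$$
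This function is continuous, concave and nondecreasing. For $\lambda\in\Lambda$ we have $u(x)+\langle\lambda,b-x\rangle\le\phi(\lambda)$. If $g=b-x$ satisfies (2), the left side is at least $\phi(\lambda)-\delta$. Hence $\varphi=\phi$ on $\Lambda$, and the claim about responses follows. Finally, $\varphi(\lambda)\ge u(b)=\min_\Lambda\phi$ for all $\lambda\ge0$, so $\Lambda$ contains a minimizer of $\varphi$. ∎

From now on we work with $f$, and call the coordinates of $y$ prices.

## 3. Lower bounds

### 3.1. The hard problem

Let $d=\lfloor m/4\rfloor$. Since no operator has more than $3m/4$ links, the operators can be split into two groups having at least $d$ and at least $2d$ links. Let $p\in[-1,1]^d$ be $d$ prices of the first group. Let $z,\tilde z\in[-1,1]^d$ be $2d$ prices of the second group.Put
$$\tau=\varepsilon^{1/10},\qquad\omega=\tau^9,\qquad\gamma=\tau^7,$$
and consider
$$f(y)=\max\{P(y),\ \omega h(p)\},\qquad P(y)=\max\{\|z-p\|_\infty,\ \|\tilde z-Ap\|_\infty\}.\tag{3}$$
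A matrix $A\in\mathbb R^{d\times d}$ is *admissible* if its rows have $\ell_1$ norm at most $1$. A convex function $h:[-1,1]^d\to[0,1]$ is *admissible* if $\min h=0$ and a subgradient $\nabla h(p)\in[-1,1]^d$ is specified at each point. For admissible $A$ and $h$, Proposition 1 applies and $f^*=0$.

The exact response is defined as follows. The function $P$ is a maximum of $4d$ linear functions. If $P(y)\ge\omega h(p)$, the response is the gradient of the first active one. Otherwise it is $\omega\nabla h(p)$ in the coordinates $p$ and zero elsewhere. In both cases the second group observes zero or a signed coordinate vector, so it observes *one of $4d+1$ vectors*.

The first group can see $h$ only at points $p$ for which the second group posts both $p$ and $Ap$ accurately. Only the first group observes the entries of $A$. Each new direction in $p$ should therefore cost about $d\ln(1/\tau)$ bits, while a round carries $B+O(\ln d)$ bits to the second group.

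To make this precise, call a round *open* if $P(y)\le\omega$. In other rounds the response does not depend on $h$. Maintain a subspace $S\subset\mathbb R^d$, initially $\{0\}$. An open round is *new* if the Euclidean distance $\operatorname{dist}(z,S)$ exceeds $\gamma$. In that case replace $S$ by $S+\mathbb Rz$. In every open round, after this update,
$$\|\tilde z-Az\|_\infty\le2\omega,\qquad\operatorname{dist}(p,S)\le\gamma+\omega\sqrt d\le2\gamma.\tag{4}$$

### 3.2. Estimate of the number of rounds

The first key lemma says that a short run has few new rounds.

**Lemma 1.** *Fix an $N$-round mechanism, its random seed, and an integer $1\le k\le d$. Suppose that*
$$N\big(B+\log_2(8d+2)\big)\le dk\log_2(1/\tau)-4.\tag{5}$$
*Let the entries of $A$ be independent centered Gaussians of variance $1/(16d^3)$. With probability at least $7/8$, the matrix $A$ is admissible and no run has $k$ new rounds. This holds simultaneously for all contents of the board and all sequences of the $4d+1$ possible observations of the second group.*

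The second says that few new rounds are not enough. Call a run *$k$-stalled* if $h(p)\ge2\tau$ in every open round before the $k$-th new round, or in every open round if there is no $k$-th new round.

**Lemma 2.** *Fix a mechanism, its seed and an admissible $A$.*

*(a) For $k=\lfloor d/2\rfloor$, there is an admissible $h$ for which the run with exact responses is $k$-stalled.*

*(b) For $k=\min\{\lfloor d/2\rfloor,\lfloor\ln(1/\tau)/(2\ln200)\rfloor\}$, there is a random admissible $h$ for which the run with exact responses is $k$-stalled with probability at least $3/4$.*

*(c) For $k=\lfloor d/2\rfloor$, there are a random admissible $h$ and a rule of $\varepsilon^{3/2}$-accurate responses for which the run is $k$-stalled with probability at least $3/4$. Under this rule the second group observes the same $4d+1$ vectors.*

*The distributions of $h$ in (b) and (c) do not depend on the mechanism, the seed or $A$. The rule in (c) uses only $A$, $h$ and the prices posted so far.*

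We can now state the main result.

**Theorem 1.** *Let $B\ge0$. Suppose that an $N$-round mechanism succeeds with probability at least $1/2$ on every problem of Section 2 with exact responses. Then, for an absolute constant $c>0$:*

*(a) if the mechanism is deterministic,*
$$N\ge\frac{c\,m^2L}{B+\ln m};$$

*(b) in all cases,*
$$N\ge\frac{c\,mL\min\{m,L\}}{B+\ln m};$$

*(c) if the mechanism has the same guarantee for all $\varepsilon^{3/2}$-accurate responses,*
$$N\ge\frac{c\,m^2L}{B+\ln m}.$$

**Proof.** Take $k$ from the corresponding part of Lemma 2 and suppose that (5) holds. Consider a $k$-stalled run with fewer than $k$ new rounds. In an open round, $f(y)\ge2\omega\tau=2\varepsilon$. In any other round, $f(y)>\omega>\varepsilon$. So none of the posted price vectors is $\varepsilon$-optimal.

In case (a), choose $A$ by Lemma 1 and then $h$ by Lemma 2(a). The mechanism fails on the resulting problem.

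In cases (b) and (c), draw the seed, $A$ and $h$ independently, replacing an inadmissible $A$ by zero. By the two lemmas, the mechanism fails with probability at least $1-1/8-1/4=5/8$. Hence it fails with at least this probability on some fixed problem.

Thus (5) is false in each case. Now $\ln(1/\tau)=L/10$ and $d=\Omega(m)$. Also $k=\Omega(m)$ in (a) and (c), and $k=\Omega(\min\{m,L\})$ in (b). The three bounds follow. ∎

**Remark.** The proof allows unlimited communication inside each group and from the second group to the first. It also applies to a single agent who sets all prices but receives only $B\ge1$ bits per round, which may be arbitrary functions of the loads so far (compare [13, 14]). The factor $4d+1$ then disappears from the count in Lemma 1, and the denominators become $B$.

## 4. Center of gravity method with limited exchange

### 4.1. Distributed method

Let $B\ge1$ and $\zeta=\varepsilon/(100(m+1)^2)$. Writing a whole subgradient on the board takes $O(mL)$ bits. A cut needs only its leading digits in the coordinates adapted to the current localization set, and these are cheaper to find.

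**Lemma 3.** *Let operator $i$ hold $a_i\in\mathbb R^m$ with $\|a_i\|_2\le m$, and let $a=\sum_ia_i$. By writing $O(sm\ln^2(mL))$ bits, the operators can obtain a common vector $\hat a$ which, with probability at least $1-(mL)^{-2}$, satisfies*
$$\|\hat a-a\|_2\le\max\Big\{\zeta,\ \frac{\|\hat a\|_2}{40(m+1)}\Big\}.\tag{6}$$

**Algorithm 1.** Set $G:=Q$ and repeat the following steps.

1. Compute the mean $y$ and the covariance matrix $\Sigma$ of the uniform distribution on $G$. Post $y$, and let $g$ be the response.
2. Operator $i$ forms $a_i=\Sigma^{1/2}g^{(i)}$, where $g^{(i)}$ is $g$ with the coordinates of the other operators set to zero. Compute $\hat a$ by Lemma 3.
3. If $\|\hat a\|_2\le40(m+1)\zeta$, stop and keep posting $y$.
4. Otherwise set $G:=\{w\in G:\langle\hat a,\Sigma^{-1/2}(w-y)\rangle\le\|\hat a\|_2/20\}$.

Since $G\subset Q$, we have $\|\Sigma^{1/2}\|\le\sqrt m$, and so $\|a_i\|_2\le m$. In the *deterministic version*, step 2 is replaced by writing each $g_j$ to accuracy $\zeta/m$. This takes $O(mL)$ bits and gives $\|\hat a-a\|_2\le\zeta$.

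### 4.2. Convergence rate estimate

**Theorem 2.** *Let $B\ge1$, and let the responses be exact or $\varepsilon^{3/2}$-accurate. Algorithm 1 succeeds with probability at least $19/20$ within*
$$O\Big(mL+\frac{s\,m^2L\ln^2(mL)}{B}\Big)$$
*rounds. Its deterministic version always succeeds within $O(mL+m^2L^2/B)$ rounds.*

**Proof.** Inequality (2) holds with $\delta\le\zeta$. Assume that (6) holds in each iteration. We show by induction that $G$ contains
$$Q^*=\{w\in Q:f(w)\le f^*+\zeta\}.$$
By Lemma 6(i) of the Appendix, $\|\Sigma^{-1/2}(w-y)\|_2\le m+1$ on $G$. For $w\in Q^*$, inequality (2) gives $\langle g,w-y\rangle\le2\zeta$. If the algorithm does not stop, then
$$\langle\hat a,\Sigma^{-1/2}(w-y)\rangle\le2\zeta+(m+1)\|\hat a-a\|_2\le\frac{\|\hat a\|_2}{40}+\frac{\|\hat a\|_2}{40}.$$
So $Q^*$ survives the cut.

By Lemma 6(ii), each cut multiplies the volume of $G$ by at most $0.7$. The set $Q^*$ contains a copy of $Q$ contracted towards a minimizer with ratio $\zeta/(2m)$. The algorithm therefore stops within $O(m\ln(2m/\zeta))=O(mL)$ iterations.

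When it stops, $\|a\|_2\le41(m+1)\zeta$. For a minimizer $y^*\in G$,
$$f(y)-f^*\le\langle g,y-y^*\rangle+\zeta\le41(m+1)^2\zeta+\zeta\le\varepsilon.$$
The probability that (6) fails in one of these $O(mL)$ iterations is at most $1/20$. Counting the bits written in each iteration gives the bounds on the number of rounds. ∎

## 5. Two operators without exchange

Now let $s=2$ and $B=0$, and let the responses be exact. Write $y=(p,z)$ for the prices of the two operators, and $g=(g_1,g_2)$ for their observations.

The operators first solve their own parts of the problem, and then test whether each influences the other at the points they found. If both do, they can send bits through prices. If not, they turn out to have a solution already, although $f$ may be nonsmooth.

### 5.1. Distributed method

Suppose that one operator holds its prices fixed. The other, whose cube we denote by $Q'$, can make the following *local run with accuracy $\eta$*.

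Put $r=\eta/(8m)$ and $G=(1-2r)Q'$. In each round, compute the centroid $c$ of $G$, post a point drawn uniformly from $c+rQ'$, and observe one's own part $g$ of the response. If $g=0$, stop. Otherwise replace $G$ by $\{w\in G:\langle g,w-c\rangle\le0\}$.

**Lemma 4.** *After $O(m\ln(m/\eta))$ rounds, the operator can choose at most $m+2$ posted points $w^l$, with observations $g^l$, and weights $\xi_l\ge0$ summing to one, such that*
$$\max_{w\in Q'}\sum_l\xi_l\langle g^l,w^l-w\rangle\le\eta.\tag{7}$$

We call the points $w^l$ the *support* of the run, and $\sum_l\xi_lw^l$ its *result*. Below, all stages and lists are padded to fixed lengths.

**Algorithm 2.**

1. With $z=0$, operator 1 makes a local run with accuracy $\varepsilon^5$, obtaining support $\mathcal P$ and result $\bar p$. With $p=0$, operator 2 obtains $\mathcal Z$ and $\bar z$ in the same way.
2. With $p=\bar p$, operator 2 makes a local run with accuracy $\varepsilon/4$, obtaining support $\mathcal Z^\circ$ and result $z^\circ$. With $z=\bar z$, operator 1 obtains $\mathcal P^\circ$ and $p^\circ$ in the same way.
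3. The operators post all pairs $(p,z)\in\mathcal P\times(\mathcal Z^\circ\cup\{\bar z\})$ in a fixed order. Operator 1 is *disturbed* if $g_1(p,z)\ne g_1(p,0)$ for some pair. The symmetric test on $(\mathcal P^\circ\cup\{\bar p\})\times\mathcal Z$ determines whether operator 2 is disturbed.
4. To send a bit from operator 2 to operator 1, they repeat the first test, with operator 2 posting $0$ throughout if the bit is zero. A disturbed operator 1 reads the bit at the first pair that disturbed it. The other direction is symmetric. In this way each operator sends whether it is disturbed and, if so, the index of that pair.
5. An undisturbed operator ends with its result from step 1. A disturbed operator who learns that the other is undisturbed ends with its result from step 2. If both are disturbed, each now knows which pair carries a bit in each direction. They run Algorithm 1, spending one round per bit.

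### 5.2. Convergence rate estimate

Put $v(z)=\min_pf(p,z)$.

**Lemma 5.** *With probability at least $99/100$, the following implication holds: if operator 1 is undisturbed, then*
$$f(\bar p,z^\circ)\le f^*+\tfrac34\varepsilon,\qquad f(\bar p,\bar z)\le v(\bar z)+\varepsilon^5.$$
*The symmetric statement holds for operator 2.*

**Theorem 3.** *For two operators, $B=0$ and exact responses, Algorithm 2 succeeds with probability at least $9/10$ within $O(m^2L\ln^2(mL))$ rounds.*

**Proof.** Steps 1 and 2 take $O(mL)$ rounds, and steps 3 and 4 take $O(m^2\ln m)$. Step 5 is bounded by Theorem 2 with $B=1$. Assume that both implications of Lemma 5 hold.

If only operator 2 is disturbed, the final prices are $(\bar p,z^\circ)$, which are $\varepsilon$-optimal. If only operator 1 is disturbed, the same holds for $(p^\circ,\bar z)$. If neither is disturbed, the final prices satisfy
$$f(\bar p,\bar z)\le v(\bar z)+\varepsilon^5\le f(p^\circ,\bar z)+\varepsilon^5\le f^*+\varepsilon.$$
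If both are disturbed, every bit is read correctly, because the response is a function of the prices. Theorem 2 then applies. The total probability of failure is at most $2/100+1/20$. ∎

Theorems 1–3 together give the following.

**Corollary.** *For two operators, the optimal number of rounds of a randomized mechanism is $m^2L/(B+1)$, up to powers of $\ln m$ and $\ln L$, in each of these cases:*

- *responses are exact, $L\ge m$ and $0\le B\le m$;*
- *responses are $\varepsilon^{3/2}$-accurate and $1\le B\le m$.*

*For deterministic mechanisms with any number of operators, exact responses, $L=O(\ln m)$ and $1\le B\le m$, it is $m^2/B$ up to powers of $\ln m$.*

## 6. Conclusion

In the three settings in which the quadratic bound holds, a mechanism that matches the $O(mL)$ rounds of a center must exchange $\Omega(m)$ bits per round. This is a constant number of bits for every link of the network. With no exchange, the ellipsoid estimate $O(m^2L)$ of [1] cannot be improved on multi-route networks by more than a factor of order $\ln m$.

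Several cases are not settled here. For randomized mechanisms with exact responses and $L\ll m$, a factor of about $m/L$ separates our bounds. For many operators at high accuracy the bounds also differ, and Algorithm 2 covers only two operators. Finally, the function (3) hides $h$ behind a maximum, whereas users with one route contribute to the dual function additively. We do not know whether a center gives a polynomial advantage in that subclass.

## APPENDIX

### Auxiliary results

**Lemma 6.** *Let the uniform distribution on a convex body $G\subset\mathbb R^m$ have mean zero and identity covariance.*

*(i) (see [22]) The body $G$ lies in the ball of radius $m+1$ about the origin.*

*(ii) (see [23]) A closed half-space containing a point of norm at most $t$ contains at least a fraction $1/e-t$ of the volume of $G$.*

The next lemma is a variant of the lower bound in [18]. We include a proof.

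**Lemma 7.** *Let $W$ be a $(d-1)\times d$ standard Gaussian matrix and let $1\le k\le d/2$. Orthonormal vectors $e_1,\dots,e_k$ are chosen in turn, with $e_i$ a function of $W^{T}We_l$, $l<i$. With probability at least $0.98$, every $w$ in their span satisfies $\|Ww\|_2\ge\kappa\|w\|_2$, where $\kappa=1/(2000d^3)$.*

**Proof.** Let $q_1,q_2,\dots$ be the Gram–Schmidt orthonormalization of $We_1,We_2,\dots$. At step $i$ reveal $We_i$ and then $W^Tq_i$. Together with the earlier data, these determine $W^TWe_i$.

Given the revealed data, the block of $W$ from $\{e_1,\dots,e_i\}^\perp$ to $\{q_1,\dots,q_i\}^\perp$ is standard Gaussian. This follows by induction and rotational invariance: each step reveals one column of the previous block, and then one row of what remains, in directions already determined. So in adapted orthonormal bases,
$$W=\begin{pmatrix}T&Y\\0&Z\end{pmatrix}.$$
Here $T$ and $Y$ are revealed, $T$ is an almost surely invertible $k\times k$ matrix, and $Z$ is conditionally a $(d-1-k)\times(d-k)$ standard Gaussian matrix.

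Let $E$ be the event that $\sigma_{\min}(T)\le\kappa$ and $\|Y\|\le10d$. Condition on revealed data in $E$. Let $a$ and $a'$ be the right and left unit singular vectors of $T$ for $\sigma_{\min}(T)$. A unit vector $w\in\ker Z$, taken with random sign, is uniform on a sphere in dimension at least two. Hence $|\langle a',Yw\rangle|\le\kappa$ with probability at least $\frac2\pi\cdot\frac{\kappa}{10d}\ge\frac{\kappa}{20d}$.

Suppose this happens. Since $T$ maps $a^\perp$ onto $(a')^\perp$, there is $w'\perp a$ with $Tw'+Yw=\langle a',Yw\rangle a'$. The vectors $(a,0)$ and $(w',w)$ are orthogonal, have norm at least $1$, and are mapped by $W$ to vectors of norm at most $\kappa$. Thus $\sigma_{d-1}(W)\le\sqrt2\kappa$.

On the other hand, let $D_i$ be the distance from the $i$-th row of $W$ to the span of the other rows. Then $\sigma_{d-1}(W)^{-2}\le\operatorname{tr}(WW^T)^{-1}=\sum_iD_i^{-2}$, and $D_i^2\sim\chi^2_2$. Therefore
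$$\mathbb P(E)\,\frac{\kappa}{20d}\le\mathbb P\{\sigma_{d-1}(W)\le\sqrt2\kappa\}\le d\,\mathbb P\{\chi^2_2\le2d\kappa^2\}\le d^2\kappa^2,$$
so $\mathbb P(E)\le0.01$. Finally, Markov's inequality for $\|W\|_F^2$ gives $\mathbb P\{\|Y\|>10d\}\le0.01$. ∎

### Proof of Lemma 1

We have $\mathbb E\|A\|_F^2=1/(16d)$. So with probability at least $15/16$ we have $\|A\|_F^2\le1/d$, and then $A$ is admissible.

With the seed fixed, the prices of the second group are functions of its observations and the board. There are at most $((4d+1)2^B)^N$ such histories, and at most $2^N$ sets of $k$ rounds. Fix a history and a set of rounds. They determine vectors $(z^i,\tilde z^i)$, $i=1,\dots,k$, which do not depend on $A$. If $A$ is admissible and these are the first $k$ new rounds, then by (4)
$$\operatorname{dist}\big(z^i,\operatorname{span}\{z^l:l<i\}\big)>\gamma,\qquad\|\tilde z^i-Az^i\|_\infty\le2\omega\qquad(i=1,\dots,k).$$

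Suppose that the first condition holds, and let $a$ be a row of $A$. Given $\langle a,z^l\rangle$ for $l<i$, the variable $\langle a,z^i\rangle$ is Gaussian with standard deviation at least $\gamma/(4d^{3/2})$. It falls into a given interval of length $4\omega$ with probability at most
$$7d^{3/2}\omega/\gamma=7d^{3/2}\tau^2\le\tau.$$
The $d$ rows are independent, so the second condition holds with probability at most $\tau^{dk}$. By (5), the sum of these probabilities over all histories and sets of rounds is at most $1/16$. ∎

### Proof of Lemma 2

In (a) and (b), $\nabla h$ is the gradient of the first active function in the maximum.

**(a)** Put $\alpha=d^{-3/2}$. For orthonormal $v_1,\dots,v_k$, define
$$h(p)=\frac1{2\sqrt d}\max\Big\{0,\ \max_{1\le l\le k}\big(\langle v_l,p\rangle+(k+1-l)\alpha\big)\Big\}.$$
This function vanishes at $-\alpha\sum_l(k+1-l)v_l$, a point of norm at most $1$. It is admissible.

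We choose the vectors during the run. Let $S_i$ be the subspace after $i$ new rounds, with $S_0=\{0\}$. As soon as $S_i$ is formed, for $i<k$, choose a unit vector $v_{i+1}$ orthogonal to $S_i$ and to $v_1,\dots,v_i$. This is possible because $2i<d$. If the run ends first, choose the remaining vectors orthogonal to the final subspace.

Consider an open round whose updated subspace is $S_i$, with $i<k$. By (4), $|\langle v_l,p\rangle|\le2\gamma\le\alpha/4$ for every $l\ge i+1$. The affine function with index $i+1$ is therefore at least $(k-i)\alpha-\alpha/4$. All later ones are at most $(k-i-1)\alpha+\alpha/4$.

So the response is determined by the vectors already chosen, and agrees with the final function. Moreover, $h(p)\ge3\alpha/(8\sqrt d)\ge2\tau$.

**(b)** Let $u_1,\dots,u_k$ be independent and uniform in the Euclidean unit ball. Put
$$\rho=1/100,\qquad c_i=\sum_{l\le i}\rho^lu_l,\qquad r_i=2\rho^{i+1},$$
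and define
$$h_i(p)=\frac1{2\sqrt d}\max\Big\{0,\ \max_{1\le l\le i}2^{-l}\big(\|p-c_l\|_2-r_l\big)\Big\},\qquad h=h_k.$$
For $l>i$ we have $\|c_l-c_i\|_2\le r_i$. Hence each $h_i$ vanishes at $c_i$ and is admissible.

Suppose that $\|p-c_i\|_2>3r_i$. Then for every $l>i$,
$$2^{-l}\big(\|p-c_l\|_2-r_l\big)\le2^{-i-1}\big(\|p-c_i\|_2+r_i\big)<2^{-i}\big(\|p-c_i\|_2-r_i\big).$$
Since $200^{-k}\ge\sqrt\tau$, at such points we obtain
$$h(p)=h_i(p),\qquad\nabla h(p)=\nabla h_i(p),\qquad h(p)\ge\frac{2\rho\,200^{-i}}{\sqrt d}\ge2\tau.\tag{A.1}$$

Let $S_0=\{0\}$. For $1\le i<k$, let $S_i$ be the subspace after $i$ new rounds of the run *on $h_i$*, or its final subspace if that run has fewer new rounds. Then $S_i$ depends only on $u_1,\dots,u_i$, and its dimension $j$ is at most $d/2$.

Write $V_j$ for the volume of the $j$-dimensional unit ball. A product of two balls of radius $1/\sqrt2$ lies in the unit ball, so $V_jV_{d-j}\le2^{d/2}V_d$. Conditionally on $u_1,\dots,u_i$, this gives
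$$\mathbb P\{\operatorname{dist}(c_{i+1},S_i)\le\rho^{i+1}/8\}\le8^{-(d-j)}\frac{V_jV_{d-j}}{V_d}\le2^{-d}.$$
With probability at least $3/4$, none of these $k$ events occurs. Assume so.

We prove by induction on $i<k$ that, in the run on $h$, every open round before the $(i+1)$-st new round satisfies (A.1) with index $i+1$. For $i\ge1$, the induction hypothesis shows that the runs on $h$ and $h_i$ agree up to and including the posting of prices in the $i$-th new round, or throughout if there is no such round. So in the rounds under consideration the current subspace is contained in $S_i$. For $i=0$ this is immediate. By (4) and $2\gamma\le\rho^k/16$,
$$\|p-c_{i+1}\|_2>\rho^{i+1}/16\ge3r_{i+1}.$$
This completes the induction. The case $i=k-1$ shows that the run is $k$-stalled.

**(c)** Let $W$ be as in Lemma 7. Put $\beta=1/(100\sqrt d)$ and
$$h(p)=\frac{\|Wp\|_2^2+(p_1-\beta)^2}{300d^3}.$$
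With probability at least $0.98$, both $\|W\|_F\le10d$ and $|w_1|\ge\beta$ hold, where $w$ is a unit vector spanning $\ker W$. Then $h\le1$ and $\|\nabla h\|_2\le1$ on the ball of radius $\sqrt d$, and $h(\beta w/w_1)=0$. So $h$ is admissible. On the exceptional event use $h\equiv0$ instead.

In a round that is not open, give the exact response. In an open round, let $\hat p$ be the orthogonal projection of $p$ onto the updated subspace $S$. Respond as in Section 3.1, but with $h(\hat p)$ and $\nabla h(\hat p)$ in place of $h(p)$ and $\nabla h(p)$.

By (4), $\|p-\hat p\|_2\le2\gamma$. If the response comes from $P$, then $P(y)\ge f(y)-2\omega\gamma$. Otherwise $f(y)\le\omega h(\hat p)+2\omega\gamma$, while the tangent plane of $\omega h$ at $\hat p$ has value at least $\omega h(\hat p)-2\omega\gamma$ at $p$. In both cases the response is the gradient of an affine minorant of $f$ whose value at $y$ is at least $f(y)-4\omega\gamma$. Since $4\omega\gamma=4\tau^{16}\le\varepsilon^{3/2}$, the response is $\varepsilon^{3/2}$-accurate.

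Let $e_1,e_2,\dots$ be the successive orthonormal directions added to $S$. The responses depend on $W$ only through the products $W^TWe_l$ for the directions added so far. To apply Lemma 7, run this rule formally with the quadratic $h$ for every $W$, extending the mechanism arbitrarily to observations outside $[-1,1]$. Keep the first $k$ directions, adding arbitrary ones if there are fewer.

With probability at least $0.96$, this is the actual run and the conclusion of Lemma 7 holds. In any open round before the $k$-th new round, either $|\hat p_1-\beta|\ge\beta/2$ or $\|\hat p\|_2\ge\beta/2$. Hence
$$h(p)\ge h(\hat p)-2\gamma\ge\frac{\kappa^2\beta^2}{1200d^3}-2\gamma\ge2\tau.$$
The last step holds because the fraction is of order $d^{-10}$. ∎

### Proof of Lemma 3

Put $H=200m^3$ and $\Delta_j=2^j\zeta/(s\sqrt m)$. Let
$$V^j=\sum_i\lfloor a_i/\Delta_j\rfloor\in\mathbb Z^m,$$
with coordinatewise rounding. Then $\|\Delta_jV^j-a\|_2\le s\sqrt m\,\Delta_j$ and $\|V^{j-1}-2V^j\|_\infty\le s$. Call $j$ *small* if $\|V^j\|_\infty\le H$. The first index $J$ with $\Delta_J\ge m$ is small, and $J=O(L)$.

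To test an index $j$, each operator writes its integer vector modulo $2H+1$. This determines the unique $V\in\{-H,\dots,H\}^m$ congruent to $V^j$. The index is small exactly when $V=V^j$.

To check this equality, one operator announces a random prime among the first $\lceil mL\rceil^4$ primes, and all operators write their vectors modulo that prime. A nonzero coordinate of $V-V^j$ has $O(L)$ prime divisors. So a test errs with probability $O(L/(mL)^4)$, and it uses $O(sm\ln(mL))$ bits.

Bisection with $O(\ln L)$ tests finds a small $j$ such that either $j=0$ or $j-1$ is not small. This needs no monotonicity in $j$. Output $\hat a=\Delta_jV^j$. If $j=0$, the error is at most $\zeta$. Otherwise
$$\|V^j\|_2>(H-s)/2\ge40(m+1)s\sqrt m,$$
which gives (6). ∎

### Proof of Lemma 4

If an observation is zero, that point alone satisfies (7). Otherwise, by Lemma 6(ii) with $t=0$, after $O(m\ln(1/r))$ rounds the volume of $G$ is less than $r^m$ times its initial volume.

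Fix $w\in Q'$, and contract the initial set towards $(1-2r)w$ with ratio $r$. Some point $w'$ of the contracted set has been cut off, so $\langle g^l,c^l-w'\rangle<0$ in some round $l$ with centroid $c^l$. We have $\|w'-w\|_\infty\le4r$ and $\|w^l-c^l\|_\infty\le r$. Therefore $\langle g^l,w^l-w\rangle\le5mr\le\eta$.

Since such a round exists for every $w$, the minimax theorem gives weights satisfying (7). The left side of (7) depends only on the weighted mean of the vectors $(g^l,\langle g^l,w^l\rangle)$. Carathéodory's theorem reduces the support to at most $m+2$ points. ∎

### Proof of Lemma 5

Put $u(z)=f(\bar p,z)$, $\eta=\varepsilon^5$ and $\theta=8\varepsilon^4$. The function $v$ is convex and $v\le u$. Fix a minimizer $z^*$ of $v$, so that $v(z^*)=f^*$. Write $g(z)=g_2(\bar p,z)$. This is a subgradient of $u$, and it equals the gradient almost everywhere.

*A property of the random queries.* Let $z$ be a point posted by operator 2 in its run of step 2, where $r=\varepsilon/(32m)$. Define
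$$z'=z+\theta(z-z^*),\qquad\psi(z)=\langle g(z),z-z^*\rangle,\qquad D(z)=\langle g(z')-g(z),z-z^*\rangle.$$
The point $z'$ lies in the operator's cube because $2\theta\le r$. Monotonicity of subgradients gives $D(z)\ge0$. Also $D(z)=\psi(z')/(1+\theta)-\psi(z)$ and $|\psi|\le2m$.

Given the past, $z$ is uniform on a cube of side $2r$, and $z'$ is uniform on a cube whose faces are displaced by at most $2\theta$. The total variation distance between their laws is at most $2m\theta/r$. Hence
$$\mathbb E\,D(z)\le8m^2\theta/r+2m\theta\le10m^2\theta/r.$$
By Markov's inequality, $D(z)>\varepsilon/4$ has probability $O(m^3\varepsilon^2)$. The run has $O(mL)$ rounds. So with probability at least $99/100$, all its points satisfy $D(z)\le\varepsilon/4$. Assume so.

*The undisturbed case.* Let operator 1 be undisturbed, and let $z\in\mathcal Z^\circ\cup\{\bar z\}$. At each $p^l\in\mathcal P$, the vector $g_1(p^l,0)$ is then a subgradient of $f(\cdot,z)$. Average the subgradient inequalities with the weights of step 1 and use (7). This gives $f(p,z)\ge f(\bar p,z)-\eta$ for every $p$, that is,
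$$v(z)\ge u(z)-\eta.\tag{A.2}$$
For $z=\bar z$, this is the second inequality of the lemma.

Now let $z\in\mathcal Z^\circ$. Since $z=(z'+\theta z^*)/(1+\theta)$,
$$(1+\theta)v(z)\le v(z')+\theta f^*\le u(z')+\theta f^*\le u(z)+\theta\big(\psi(z)+D(z)\big)+\theta f^*.$$
Combining this with (A.2), we get
$$u(z)\le f^*+\psi(z)+D(z)+2\eta/\theta\le f^*+\psi(z)+\varepsilon/2.$$
Average over $\mathcal Z^\circ$ with the weights of step 2. By (7), the mean of $\psi$ is at most $\varepsilon/4$. Convexity of $u$ gives $f(\bar p,z^\circ)\le f^*+3\varepsilon/4$. ∎
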